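\documentclass[11pt, reqno]{amsart}

\usepackage{amsmath,amsthm,amssymb,mathtools,hyperref}

\numberwithin{equation}{section}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{assumption}[theorem]{Assumption}

\newcommand{\Exp}{\mathbb{E}}
\newcommand{\Pro}{\mathbb{P}}
\newcommand{\eee}{\mathrm{e}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\N}{\mathbb{N}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\kl}{\mathrm{kl}}
\newcommand{\HS}{\mathrm{HS}}

\begin{document}

\title[Largest eigenvalue and relative entropy]{Largest eigenvalue and relative entropy\\ of random graphs with linear constraints}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Imposing the degrees of a random graph as hard rather than soft constraints lowers its expected largest eigenvalue. Dionigi, Garlaschelli, den Hollander and Mandjes put forward the hypothesis that such a gap always implies breaking of ensemble equivalence. We study this hypothesis for any number of linear constraints with arbitrary real coefficients. We assume that the canonical edge probabilities are comparable and bounded away from $1$, and that the average degree satisfies $d\gg\sqrt{\log n}$, where $n$ is the number of vertices. When the canonical ensemble is Erd\H{o}s-R\'enyi with parameter $p$, we prove that a downward shift by $\alpha(1-p)$ forces the relative entropy of the two ensembles to be at least $(\frac12\alpha-o(1))\,n\log d$. For $d\gg\log n$ and $\alpha\in(0,1]$ this bound is attained by fixing the number of edges and a fraction $\alpha$ of the degrees. For inhomogeneous canonical ensembles we prove a similar inequality with an additional drift term, which cannot be omitted. For upward shifts and an Erd\H{o}s-R\'enyi canonical ensemble, the hypothesis is true when $d\asymp n$ and false when $d\ll n$.
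\end{abstract}


\maketitle

\section{Introduction and main results}

\paragraph{\bf Motivation.}

A constraint on a random graph with $n$ vertices can be imposed on every realisation, which gives the \emph{micro-canonical} ensemble $\Pro$, or only on average, which gives the \emph{canonical} ensemble $\Pro^*$. We speak of \emph{breaking of ensemble equivalence} when the relative entropy $S_n$ of $\Pro$ with respect to $\Pro^*$ is at least of order $n$. The basic example is the degree sequence, for which $S_n$ is of order $n$ when the degrees are bounded \cite{SMHG} and of order $n\log n$ when the graph is dense \cite{GHR}.

Relative entropy compares two laws and cannot be read off from a graph. It is therefore natural to look for an observable that detects it. Dionigi, Garlaschelli, den Hollander and Mandjes \cite{DGHM} proposed the largest eigenvalue $\lambda_1$ of the adjacency matrix. In terms of the gap
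\begin{equation*}
\Delta_n=\Exp^*[\lambda_1]-\Exp[\lambda_1],
\end{equation*}
their \emph{working hypothesis} (see also \cite[Section 1.2.4]{HM}) says that
\begin{equation}
\label{eq:hyp}
\lim_{n\to\infty}\Delta_n\neq 0\quad\Longrightarrow\quad\text{breaking of ensemble equivalence},
\end{equation}
and that the converse holds apart from exceptional constraints.

The evidence consists of examples. It was shown in \cite{DGHM} that $\Delta_n\to0$ when only the number of edges is constrained, while $\Delta_n\to1-p$ for regular graphs of limiting density $p$ whose degree is at least polylogarithmic. Dionigi, Garlaschelli, Hazra and den Hollander \cite{DGHH} considered unequal but comparable degrees $1\ll d_i\ll\sqrt n$. With $m_k=\sum_i d_i^k$, they found that
\begin{equation}
\label{eq:source}
\Exp[\lambda_1]=\frac{m_2}{m_1}+\frac{m_1m_3}{m_2^2}-1+o(1),
\end{equation}
which is $1$ less than the value obtained in \cite{DGHHM} for the Chung-Lu model. Den Hollander and Markering \cite{HM} treated a non-linear constraint, the density of a subgraph in a dense graph. There both $S_n$ and $\Delta_n$ live on larger scales.

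In each of these examples $\Delta_n$ and $S_n$ are computed separately. The only general link that we are aware of is the transfer method of \cite{DGHM}: an event whose canonical probability is much smaller than $\eee^{-S_n}$ is also rare in the micro-canonical ensemble. Here we prove an inequality between $\Delta_n$ and $S_n$ for general linear constraints. It lives on the scale $n\log d$ of the relative entropy of degree constraints, with $d$ the average degree, and in the homogeneous case its constant is optimal.

\medskip
\paragraph{\bf Main theorems.}

Let $\cE$ be the set of unordered pairs of distinct elements of $[n]$. We identify a simple graph with its adjacency matrix $A=(a_{ij})$, or with $(a_e)_{e\in\cE}$. A \emph{linear constraint} is a non-empty set of graphs of the form
\begin{equation*}
\Omega=\{T=T^*\},\qquad T=\sum_{e\in\cE}a_e\vec c_e,\qquad \vec c_e,\,T^*\in\R^M.
\end{equation*}
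The dimension $M$ and the coefficients may depend on $n$ in any way. Examples are degrees, numbers of edges between communities, degrees towards each community, and total edge lengths in a spatial network.

The law $\Pro$ is uniform on $\Omega$, and $\Pro^*$ is the law of maximal entropy with $\Exp^*[T]=T^*$. Under $\Pro^*$ the edges are independent, with probabilities $p_e$. Let $d=\frac2n\sum_e p_e$ be the average degree.

\begin{assumption}
\label{ass}
$\mbox{}$\\
{\rm
(D1) {\bf Bounded inhomogeneity:} There is a constant $\gamma>1$ such that, for all $e\in\cE$,
\begin{equation*}
\frac{d}{\gamma n}\le p_e\le\min\Big\{\frac{\gamma d}{n},\,1-\frac1\gamma\Big\}.
\end{equation*}
(D2) {\bf Growth of the degrees:} $d\gg\sqrt{\log n}$.
}\hfill$\spadesuit$
\end{assumption}

\noindent
Since $0<p_e<1$, there is a Lagrange multiplier $\vartheta\in\R^M$ with $\log\frac{p_e}{1-p_e}=\langle\vartheta,\vec c_e\rangle$ for all $e$. Hence $\Pro^*$ is constant on $\Omega$, and
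\begin{equation}
\label{eq:cond}
\Pro=\Pro^*(\,\cdot\mid\Omega),\qquad S_n=-\log\Pro^*(\Omega),\qquad \Pro\le\eee^{S_n}\Pro^*.
\end{equation}

Let $\lambda_*$ be the largest eigenvalue of $P=\Exp^*[A]$, and let $v$ be the corresponding positive unit eigenvector. Put $\sigma_{ij}^2=p_{ij}(1-p_{ij})$ and
\begin{equation*}
\kappa_i=\frac1{\lambda_*}\sum_{j\neq i}\sigma_{ij}^2v_j^2,\qquad
K_n(m)=\max\Big\{\sum_{i}\kappa_it_i\colon\,t\in[0,1]^n,\ \sum_i t_i\le m\Big\}.
\end{equation*}
For integer $m\le n$, $K_n(m)$ is the sum of the $m$ largest $\kappa_i$. We will see that $\kappa_i\asymp1/n$ and that $\Exp^*[\lambda_1]=\lambda_*+\sum_i\kappa_i+o(1)$. Thus $\kappa_i$ is the amount by which the fluctuations at vertex $i$ push the eigenvalue up. Finally, define the \emph{drift}
\begin{equation*}
L_n=\big\langle v,(\Exp^*[A]-\Exp[A])\,v\big\rangle,
\end{equation*}
which only involves the single-edge probabilities of the two ensembles. It is zero whenever $\langle v,Av\rangle$ is a linear combination of the components of $T$.

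\begin{theorem}
\label{thm:main}
For every sequence of linear constraints satisfying Assumption~\ref{ass},
\begin{equation}
\label{eq:main}
\Delta_n\le L_n+K_n\Big(\frac{2S_n}{\log d}\Big)+o(1),\qquad n\to\infty.
\end{equation}
In particular, if $\liminf(\Delta_n-L_n)>0$, then $\liminf S_n/(n\log d)>0$.
\end{theorem}

In words, removing the contribution of one vertex costs relative entropy at least $\frac12\log d$, whichever linear constraints are used. For $p_{ij}\sim d_id_j/m_1\to0$ we have $\kappa_i\sim d_im_3/m_2^2$, so that $\sum_i\kappa_i$ is asymptotically the second term in \eqref{eq:source}.

We call a constraint \emph{homogeneous} when $\Pro^*$ is the Erd\H{o}s-R\'enyi random graph, necessarily with parameter $p=d/(n-1)$. The set $\Omega$ itself need not have any symmetry.

\begin{corollary}
\label{cor:hom}
For every sequence of homogeneous linear constraints satisfying Assumption~\ref{ass}, $L_n=0$ and
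\begin{equation}
\label{eq:hom}
\Delta_n\le(1-p)\min\Big\{1,\frac{2S_n}{n\log d}\Big\}+o(1),\qquad n\to\infty.
\end{equation}
\end{corollary}

Degree constraints turn \eqref{eq:hom} into an equality.

\begin{theorem}
\label{thm:sharp}
Fix $\alpha\in(0,1]$ and $\delta>0$. Let $d$ be an integer with $nd$ even and $\log n\ll d\le(1-\delta)n$. Constrain the number of edges to be $nd/2$ and the degrees of $\lfloor\alpha n\rfloor$ given vertices to be $d$. This constraint is homogeneous, and
\begin{equation*}
\Delta_n=\alpha(1-p)+o(1),\qquad S_n=\big(\tfrac12\alpha+o(1)\big)\,n\log d.
\end{equation*}
\end{theorem}

The last theorem deals with gaps of the opposite sign and with the role of the drift.

\begin{theorem}
\label{thm:sign}
$\mbox{}$
\begin{itemize}
\item[(a)] Subject to Assumption~\ref{ass}, if $S_n=o(d)$, then $\Delta_n-L_n\to0$.
\item[(b)] For all integers $d$ with $nd$ even and $\sqrt{\log n}\ll d\ll n$, there is a homogeneous linear constraint with $M=2$ such that $S_n=o(n)$ and $\Delta_n\to-\infty$.
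\item[(c)] For $n\in12\N$ there is a linear constraint with $M=2$ and all $p_e\in\{\frac13,\frac12\}$ such that $S_n=O(\log n)$ and $\Delta_n\to+\infty$. Hence $L_n$ cannot be omitted from \eqref{eq:main}.
\end{itemize}
\end{theorem}

\medskip
\paragraph{\bf Breaking of ensemble equivalence.}

These results settle \eqref{eq:hyp} for homogeneous linear constraints satisfying Assumption~\ref{ass}. A positive gap, which is the sign found in \cite{DGHM,DGHH}, forces breaking of ensemble equivalence, and does so on the scale $n\log d$. A negative gap forces it when $d\asymp n$, by Theorem~\ref{thm:sign}(a), but not when $d\ll n$. For inhomogeneous constraints \eqref{eq:hyp} is false as it stands, but the two affirmative statements hold once $\Delta_n$ is replaced by $\Delta_n-L_n$. We do not address non-linear constraints or the converse of \eqref{eq:hyp}.

The case $\alpha=1$ of Theorem~\ref{thm:sharp} is the random regular graph studied in \cite{DGHM,GHR}. The relative entropy for partial degree constraints on dense graphs was obtained by Roccaverde \cite{Roc}, conditionally on a formula of Squartini and Garlaschelli. The point of Theorem~\ref{thm:sharp} is extremality: to leading order, no homogeneous linear constraint lowers the eigenvalue more cheaply than fixing degrees.

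Concentration of measure cannot be expected to produce the factor $\log d$. Heuristically, $\lambda_1-\langle v,Av\rangle$ is a sum of $n$ almost independent squares, so a general event of probability $\eee^{-O(n)}$ can halve it. We use linearity as follows. Split the pairs at random into $k$ colour classes and reveal the contribution of each class to $T$. The classes are then independent, so any fluctuation that survives inside the classes adds up and raises $\lambda_1$. If instead the fluctuations at $m$ vertices are frozen, then this costs relative entropy about $m/(2k)$. The costs for different $k$ add up, and summing over $1\ll k\ll d$ gives $\frac12m\log d$.

Revealing variables in a random order and selecting a good stage is the idea behind the pinning lemma \cite{Mon,RT}. Its combination with a splitting into independent pieces was suggested by de Bruijn's identity and Stam's inequality \cite{Sta}. Upper bounds on the probability of an affine subspace are classical in Littlewood-Offord theory \cite{Hal,FJZ}. There the input is a rank condition on the coefficients. Here nothing is known about the coefficients, and the input is an expectation under the conditioned law.

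\medskip
\paragraph{\bf Outline.}

Section~\ref{sec:can} treats the canonical ensemble and proves Theorem~\ref{thm:sign}(a). Section~\ref{sec:frozen} bounds the frozen fluctuations in terms of $S_n$. Section~\ref{sec:proof} turns this bound into Theorem~\ref{thm:main} and Corollary~\ref{cor:hom}. Section~\ref{sec:examples} proves Theorems~\ref{thm:sharp} and~\ref{thm:sign}(b,c). Everywhere $n$ is large, and $c,C$ are positive constants that may change from line to line. They depend on $\gamma$ only (in Section~\ref{sec:examples} also on $\alpha$).


\section{Canonical ensemble and transfer estimates}
\label{sec:can}

Define
\begin{equation*}
H=A-P=(h_{ij}),\qquad \Gamma=\lambda_1-\langle v,Av\rangle\ge0,
\end{equation*}
so that
\begin{equation}
\label{eq:split}
\Delta_n=L_n+\Exp^*[\Gamma]-\Exp[\Gamma].
\end{equation}
Let $\Pi$ be the orthogonal projection onto $v^\perp$. For an $n\times n$ matrix $N$ we write $\|N\|$ for the operator norm, $\|N\|_{\HS}$ for the Hilbert-Schmidt norm, and
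\begin{equation*}
\|N\|_\square=\max_{f,g\in[-1,1]^n}\langle f,Ng\rangle=\max_{f,g\in\{-1,1\}^n}\langle f,Ng\rangle.
\end{equation*}

\medskip
\paragraph{\bf Two lemmas.}

\begin{lemma}
\label{lem:mean}
Subject to {\rm (D1)}, $\lambda_*\asymp d$, $v_i\asymp n^{-1/2}$ and $\kappa_i\asymp1/n$, uniformly in $i$. Moreover, $\langle f,(\lambda_*-P)f\rangle\ge cd\,\|f\|^2$ for all $f\perp v$.
\end{lemma}

\begin{proof}
All row sums of $P$ are of order $d$, and hence so is $\lambda_*$. Applying Cauchy-Schwarz to $\lambda_*v_i=\sum_jp_{ij}v_j$, we get $v_i\le Cn^{-1/2}$. Therefore $\|v\|_1\ge1/\|v\|_\infty\ge c\sqrt n$, and the same equation gives $v_i\ge cn^{-1/2}$. Since $\sigma_{ij}^2\asymp d/n$, it follows that $\kappa_i\asymp1/n$. Finally, put $g_i=f_i/v_i$ and use that $p_{ij}\ge cd\,v_iv_j$ for $i\ne j$. This gives
\begin{equation*}
\langle f,(\lambda_*-P)f\rangle=\frac12\sum_{i,j}p_{ij}v_iv_j(g_i-g_j)^2
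\ge\frac{cd}2\sum_{i,j}v_i^2v_j^2(g_i-g_j)^2=cd\,\|f\|^2.\qedhere
\end{equation*}
\end{proof}

\begin{lemma}
\label{lem:cut}
For all $t>0$,
\begin{equation}
\label{eq:cutcan}
\Pro^*(\|H\|_\square>t)\le4^n\exp\Big(-\frac{t^2}{4nd+2t}\Big).
\end{equation}
If $d\ge3$ and $S_n\le n\log d$, then
\begin{equation}
\label{eq:cutmic}
\Pro\big(\|H\|_\square>Cn\sqrt{d\log d}\,\big)\le\eee^{-n},\qquad \Exp\big[\|H\|_\square^2\big]\le Cn^2d\log d.
\end{equation}
\end{lemma}

\begin{proof}
For sign vectors $f,g$, the variable $\langle f,Hg\rangle$ is under $\Pro^*$ a sum of independent centred terms bounded by $2$, with total variance at most $2nd$. Bernstein's inequality and a union bound give \eqref{eq:cutcan}. For $t\ge Cn\sqrt{d\log d}$ we have $t^2/(4nd+2t)\ge2(S_n+n\log4)$. So \eqref{eq:cond} gives $\Pro(\|H\|_\square>t)\le\exp(-t^2/(8nd+4t))$ for such $t$, which implies \eqref{eq:cutmic}.
\end{proof}

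\medskip
\paragraph{\bf Expansion of the eigenvalue.}

For $\mathbb Q=\Pro^*$ the next lemma is an expansion of a type that goes back to \cite{FK} (see \cite{CCH,DGHHM} for inhomogeneous graphs). The extension to other $\mathbb Q$ is an instance of the transfer method of \cite{DGHM}.

\begin{lemma}
\label{lem:can}
Subject to Assumption~\ref{ass}, if $\mathbb Q$ is a law with $\mathbb Q\le\eee^{o(d)}\Pro^*$, then
\begin{equation*}
\Exp_{\mathbb Q}[\Gamma]=\sum_i\kappa_i+o(1).
\end{equation*}
\end{lemma}

\begin{proof}
Let $Q$ be the inverse of $\lambda_*-P$ on $v^\perp$, extended by $Qv=0$. By Lemma~\ref{lem:mean}, $\|Q\|\le C/d$. Put $F=\|Q^{1/2}Hv\|$.

\medskip\noindent
{\bf 1.}
Fix a small $\varepsilon>0$ and suppose that $\|H\|\le\varepsilon d$. As an operator on $v^\perp$, $\lambda_1-\Pi A\Pi$ is then within $2\varepsilon d$ of $\lambda_*-P$, and so is positive definite. The Schur complement formula gives
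\begin{equation}
\label{eq:schur}
\Gamma=\big\langle\Pi Hv,(\lambda_1-\Pi A\Pi)^{-1}\Pi Hv\big\rangle=(1+O(\varepsilon))\,F^2.
\end{equation}
Without any condition on $\|H\|$ we have $\Gamma\le2\|H\|$ and $F^2\le C\|H\|^2/d$.

By \cite[Corollary 3.12 and Remark 3.13]{BvH}, a symmetric $n\times n$ matrix with independent centred entries bounded by $1$, whose variances have row sums at most $s^2$, has norm larger than $Cs+t$ with probability at most $n\eee^{-ct^2}$. Since $\log n=o(d^2)$ by (D2), it follows that
\begin{equation*}
\mathbb Q(\|H\|>\varepsilon d+t)\le\eee^{-c\varepsilon^2d^2-ct^2},\qquad t\ge0.
\end{equation*}
Hence $\Exp_{\mathbb Q}[\Gamma]=(1+O(\varepsilon))\Exp_{\mathbb Q}[F^2]+o(1)$.

\medskip\noindent
{\bf 2.}
The covariance matrix $\Sigma$ of $Hv$ under $\Pro^*$ has entries $\Sigma_{ii}=\lambda_*\kappa_i$ and $\Sigma_{ij}=\sigma_{ij}^2v_iv_j$ for $i\neq j$. So $\|\Sigma\|_{\HS}\le Cd/\sqrt n$. From $\lambda_*Q=\Pi+PQ$ we get $\|\lambda_*Q-\mathbb I\|_{\HS}\le1+\|P\|_{\HS}\|Q\|\le C$. Therefore
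\begin{equation*}
\Exp^*[F^2]=\operatorname{tr}(Q\Sigma)=\sum_i\kappa_i+O(n^{-1/2}).
\end{equation*}

\medskip\noindent
{\bf 3.}
As a function of $(a_e)_{e\in\cE}$, $F$ is convex and Lipschitz with constant $C/\sqrt d$. Talagrand's inequality \cite[Theorem 7.12]{BLM} gives $\Pro^*(|F-\mu|>t)\le4\eee^{-cdt^2}$, where $\mu$ is a median of $F$ under $\Pro^*$. Thus $F-\mu\to0$ in $L^2$ under both $\Pro^*$ and $\mathbb Q$, and so $\Exp_{\mathbb Q}[F^2]=\Exp^*[F^2]+o(1)$. Let $\varepsilon\downarrow0$ to conclude.
\end{proof}

Theorem~\ref{thm:sign}(a) follows from \eqref{eq:cond}, \eqref{eq:split} and Lemma~\ref{lem:can}, applied to $\Pro^*$ and to $\Pro$.


\section{Bound on the frozen fluctuations}
\label{sec:frozen}

In this section we abbreviate $\ell=\log d$ and assume (D1), $d\to\infty$ and $S_n\le n\ell$. The normalised fluctuation at vertex $i$ is
\begin{equation*}
Z_i=\frac{(Hv)_i}{\sqrt{\lambda_*\kappa_i}}=\sum_{j\ne i}u_{ij}h_{ij},\qquad u_{ij}=\frac{v_j}{\sqrt{\lambda_*\kappa_i}}.
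\end{equation*}
By the definition of $\kappa_i$ and Lemma~\ref{lem:mean},
\begin{equation}
\label{eq:u}
\sum_{j\ne i}\sigma_{ij}^2u_{ij}^2=1,\qquad 0<u_{ij}\le Cd^{-1/2}.
\end{equation}

Fix $k\in\N$. Give each pair $e\in\cE$ a uniform colour in $[k]$, independently of the other pairs and of the graph. We keep the symbols $\Pro$ and $\Pro^*$ for the enlarged laws. Let $B_1,\dots,B_k$ be the colour classes, and put
\begin{equation*}
T_r=\sum_{e\in B_r}a_e\vec c_e,\qquad \cF=\sigma(B_1,\dots,B_k,T_1,\dots,T_k).
\end{equation*}
Write $[x]_s=\max\{-s,\min\{x,s\}\}$ for truncation at level $s$, and define
\begin{equation*}
W_i^r=\sqrt k\sum_{j\colon ij\in B_r}u_{ij}h_{ij},\qquad X_i^r=[W_i^r]_\ell.
\end{equation*}
Then $Z_i=k^{-1/2}\sum_rW_i^r$. For $r=1$ we drop the colour and write $B$, $W_i$, $X_i$. The \emph{frozen part} of $X_i$ is
\begin{equation*}
\theta_i=\Exp[X_i\mid\cF].
\end{equation*}
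For instance, in a random regular graph $\theta_i=X_i$, because $T_1$ lists the degrees in colour $1$.

\begin{theorem}
\label{thm:frozen}
There is an integer $k\in[\ell^{20},d\ell^{-20}]$ such that
\begin{equation*}
\sum_i\Exp[\theta_i^2]\le\frac{2S_n}{\ell}+Cn\,\frac{\log\ell}{\ell}.
\end{equation*}
\end{theorem}

Section~\ref{sec:entropy} contains three lemmas and reduces the theorem to two contributions. These are estimated in Section~\ref{sec:two}.

\subsection{Entropy estimates}
\label{sec:entropy}

For $\Lambda\subset\cE$ write $a_\Lambda=(a_e)_{e\in\Lambda}$, and for $e\in B$ put
\begin{equation*}
q_e=\Pro(a_e=1\mid B,a_{\cE\setminus B}).
\end{equation*}
The first lemma is the only place in the proof of Theorem~\ref{thm:main} where linearity is used beyond \eqref{eq:cond}.

\begin{lemma}
\label{lem:indep}
Under $\Pro$, the vectors $a_{B_1},\dots,a_{B_k}$ are conditionally independent given $\cF$. Moreover, $\Exp[a_e\mid\cF]=q_e$ for $e\in B$.
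\end{lemma}

\begin{proof}
Fix the colouring and values $t_1,\dots,t_k$ of $T_1,\dots,T_k$ that have positive probability under $\Pro$. Then $\sum_rt_r=T^*$, so the event $\bigcap_r\{T_r=t_r\}$ is contained in $\Omega$. The conditional law of the graph is therefore the product law $\Pro^*$ conditioned on $k$ events that depend on disjoint sets of pairs. This gives the independence, and shows that $a_B$ has conditional law $\Pro^*(a_B\in\cdot\mid T_1=t_1)$. Conditioning $\Pro$ on $B$ and $a_{\cE\setminus B}$ leads to the same law, with $t_1=T^*-\sum_{e\notin B}a_e\vec c_e$.
\end{proof}

Let $\kl(q\,|\,p)=q\log\frac qp+(1-q)\log\frac{1-q}{1-p}$, and define the \emph{cost at level $k$} as
\begin{equation*}
J(k)=\Exp\Big[\sum_{e\in B}\kl(q_e\,|\,p_e)\Big].
\end{equation*}

\begin{lemma}
\label{lem:chain}
$\mbox{}$
\begin{itemize}
\item[(a)] $\sum_{k\in\N}J(k)/(k+1)\le S_n$.
\item[(b)] The relative entropy of the law of $(B,a_B)$ under $\Pro$ with respect to its law under $\Pro^*$ is at most $S_n/k$.
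\end{itemize}
\end{lemma}

\begin{proof}
For a deterministic set $\Lambda\subset\cE\setminus\{e\}$, let
\begin{equation*}
\phi_e(\Lambda)=\Exp\big[\kl\big(\Pro(a_e=1\mid a_\Lambda)\,\big|\,p_e\big)\big].
\end{equation*}
Since $\kl(\cdot\,|\,p_e)$ is convex, $\phi_e$ is non-decreasing in $\Lambda$. Let $(U_e)_{e\in\cE}$ be independent and uniform on $[0,1]$, and put
\begin{equation*}
\Lambda_t=\{e\colon U_e<t\},\qquad \Phi(t)=\sum_e\Exp\big[\phi_e(\Lambda_t\setminus\{e\})\big].
\end{equation*}
The function $\Phi$ is non-decreasing. Apply the chain rule for relative entropy in the order of increasing $U_e$. Because $\Pro^*$ is a product law, the relative entropy of $a_{\Lambda_t}$, averaged over $(U_e)$, equals
\begin{equation*}
\sum_e\Exp\big[1_{\{U_e<t\}}\,\phi_e(\Lambda_{U_e})\big]=\int_0^t\Phi(s)\,\mathrm ds.
\end{equation*}
For $t=1$ this is $S_n$. For $t=1/k$ it is the relative entropy in (b), and it is at most $S_n/k$ by monotonicity. Finally, $J(k)=\frac1k\Phi(1-\frac1k)$, so that
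\begin{equation*}
\frac{J(k)}{k+1}\le\int_{1-1/k}^{1-1/(k+1)}\Phi(s)\,\mathrm ds.
\end{equation*}
Summing over $k$ gives (a).
\end{proof}

The sum of $1/(k+1)$ over the integers $k\in[\ell^{20},d\ell^{-20}]$ is at least $\ell-41\log\ell$. By Lemma~\ref{lem:chain}(a) and $S_n\le n\ell$, one of these integers satisfies
\begin{equation}
\label{eq:goodk}
J(k)\le\frac{S_n}{\ell}+Cn\,\frac{\log\ell}{\ell}.
\end{equation}
We fix this $k$ until the end of Section~\ref{sec:proof}. The third lemma says that a single colour class looks canonical.

\begin{lemma}
\label{lem:class}
For every deterministic $\beta\in[-1,1]^n$,
\begin{align}
\label{eq:c1}
\Exp\Big[\Big(\frac1n\sum_i\beta_iX_i\Big)^2\Big]&\le C\ell^{-14},\\
\label{eq:c2}
\frac1n\sum_i\big|\Exp[X_i^2]-1\big|&\le C\ell^{-7},\\
\label{eq:c3}
\frac1n\sum_i\Exp\big[|W_i-X_i|\big]&\le C\ell^{-19}.
\end{align}
\end{lemma}

\begin{proof}
By Lemma~\ref{lem:chain}(b) and the variational formula for relative entropy, every function $F$ of $(B,a_B)$ satisfies
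\begin{equation}
\label{eq:DV}
\Exp[F]\le n\ell^{-19}+\log\Exp^*[\eee^F].
\end{equation}
We also use Finner's inequality \cite{Fin}: if $F_1,\dots,F_n$ are functions of independent variables, and each variable enters at most two of them, then
\begin{equation}
\label{eq:finner}
\Exp^*\big[\eee^{\sum_iF_i}\big]\le\prod_i\Exp^*\big[\eee^{2F_i}\big]^{1/2}.
\end{equation}
This applies when $F_i$ is a function of $W_i$, since each pair has two endpoints.

By \eqref{eq:u}, $W_i$ is under $\Pro^*$ a sum of independent centred terms bounded by $C\sqrt{k/d}\le\frac12$, with total variance $1$. Hence $\Exp^*[\eee^{2|W_i|}]\le C$. As $\eee^{-\ell}=1/d$, this gives
\begin{equation}
\label{eq:cantail}
|\Exp^*[X_i]|\le\frac Cd,\qquad|\Exp^*[X_i^2]-1|\le\frac Cd,\qquad\Exp^*\big[\eee^{|W_i-X_i|}\big]\le1+\frac Cd.
\end{equation}
Taking $F=\frac12\sum_i|W_i-X_i|$ in \eqref{eq:DV} and using \eqref{eq:finner}, we obtain \eqref{eq:c3}.

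Next, let $\psi(x)=x$ or $\psi(x)=x^2$, and put $Y=\sum_i\beta_i(\psi(X_i)-\Exp^*[\psi(X_i)])$. Since $|\psi(X_i)|\le\ell^2$, Hoeffding's lemma and \eqref{eq:finner} give $\Exp^*[\eee^{tY}]\le\eee^{n\ell^4t^2}$ for all $t\in\R$. Consequently $\Exp^*[\eee^{Y^2/(8n\ell^4)}]\le2$, and \eqref{eq:DV} yields $\Exp[(Y/n)^2]\le C\ell^{-15}$. In view of \eqref{eq:cantail}, the choice $\psi(x)=x$ gives \eqref{eq:c1}. The choice $\psi(x)=x^2$, with $\beta_i$ the sign of $\Exp[X_i^2]-1$, gives \eqref{eq:c2}.
\end{proof}

\medskip
\paragraph{\bf Lower bound on the cost.}

For $e=ij$ put
\begin{equation*}
\eta_e=\sqrt k\,(u_{ij}\theta_i+u_{ji}\theta_j).
\end{equation*}
Since $|\theta_i|\le\ell$, we have $|\eta_e|\le C\ell\sqrt{k/d}\le C\ell^{-9}$. For all $q\in[0,1]$ and all real numbers $\eta$ with $|\eta|\le1$,
\begin{equation*}
\kl(q\,|\,p_e)\ge\eta(q-p_e)-\log\Exp^*[\eee^{\eta h_e}]\ge\eta(q-p_e)-\tfrac12(1+|\eta|)\,\sigma_e^2\eta^2.
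\end{equation*}
Therefore
\begin{equation}
\label{eq:Jlower}
J(k)\ge J'-\tfrac12(1+C\ell^{-9})\,J'',
\end{equation}
where
\begin{equation*}
J'=\Exp\Big[\sum_{e\in B}\eta_e(q_e-p_e)\Big],\qquad J''=\Exp\Big[\sum_{e\in B}\sigma_e^2\eta_e^2\Big].
\end{equation*}

\subsection{Estimate of the two contributions}
\label{sec:two}

Put $\Theta=\sum_i\Exp[\theta_i^2]$. By Jensen's inequality and \eqref{eq:c2}, $\Theta\le2n$.

\medskip\noindent
{\bf 1.}
By Lemma~\ref{lem:indep}, $q_e-p_e=\Exp[h_e\mid\cF]$ for $e\in B$. So the sum in $J'$ equals $\sum_i\theta_i\Exp[W_i\mid\cF]$, and \eqref{eq:c3} gives
\begin{equation}
\label{eq:J1}
J'=\Theta+\sum_i\Exp\big[\theta_i(W_i-X_i)\big]\ge\Theta-Cn\ell^{-18}.
\end{equation}

\medskip\noindent
{\bf 2.}
The sum in $J''$ equals $\langle\theta,N\theta\rangle$, where the random matrix $N$ is defined by
\begin{equation*}
\langle f,Ng\rangle=\sum_{e=ij\in\cE}k\,1_{\{e\in B\}}\,\sigma_e^2\,(u_{ij}f_i+u_{ji}f_j)(u_{ij}g_i+u_{ji}g_j).
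\end{equation*}
For sign vectors $f,g$, the terms of this sum are independent and bounded by $Ck/n$, and their total variance is at most $Ck$. Bernstein's inequality and a union bound over the $4^n$ choices of $f,g$ give
\begin{equation*}
\Exp\big[\|N-\Exp[N]\|_\square\big]\le C(\sqrt{kn}+k)\le Cn\ell^{-10}.
\end{equation*}
By \eqref{eq:u}, $\Exp[N]=\mathbb I+R$, where $R_{ii}=0$ and $0\le R_{ij}=\sigma_{ij}^2u_{ij}u_{ji}\le C/n$. Jensen's inequality and \eqref{eq:c1} give $\Exp[|(R\theta)_i|]\le\Exp[|(RX)_i|]\le C\ell^{-7}$ for each $i$. Since $\|\theta\|_\infty\le\ell$, we arrive at
\begin{equation}
\label{eq:J2}
J''\le\Theta+Cn\ell^{-6}+Cn\ell^{-8}.
\end{equation}

\medskip\noindent
{\bf 3.}
Substituting \eqref{eq:J1}--\eqref{eq:J2} into \eqref{eq:Jlower}, we find that $J(k)\ge\frac12\Theta-Cn\ell^{-6}$. Together with \eqref{eq:goodk} this proves Theorem~\ref{thm:frozen}.\qed


\section{Proof of the main theorem}
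\label{sec:proof}

We show that, subject to (D1) and $d\to\infty$,
\begin{equation}
\label{eq:goal}
\Exp[\Gamma]\ge\sum_i\kappa_i-K_n\Big(\frac{2S_n}{\log d}\Big)-C\,\frac{\log\log d}{\log d}.
\end{equation}
By \eqref{eq:split} and Lemma~\ref{lem:can} with $\mathbb Q=\Pro^*$, this implies \eqref{eq:main}. The last claim in Theorem~\ref{thm:main} then follows from $K_n(m)\le Cm/n$.

If $2S_n\ge n\ell$, then \eqref{eq:goal} holds because $\Gamma\ge0$. So we may work in the setting of Section~\ref{sec:frozen}.

\medskip
\paragraph{\bf The free fluctuations.}

Perturbation theory suggests the test vector $v+Hv/\lambda_*$. Under $\Pro$ we control neither $\|H\|$ nor the tails of $Hv$, and so we keep only the truncated part of $Z_i$ that is not frozen:
\begin{equation*}
\zeta_i=\frac1{\sqrt k}\sum_{r\in[k]}\big(X_i^r-\Exp[X_i^r\mid\cF]\big),\qquad
y_i=[\zeta_i]_{\ell^2}-\Exp\big[[\zeta_i]_{\ell^2}\mid\cF\big].
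\end{equation*}
Put $\tau_i=\Exp[X_i^2]-\Exp[\theta_i^2]\in[0,\ell^2]$.

\begin{lemma}
\label{lem:free}
For all $i\in[n]$ and all deterministic $\beta\in[-1,1]^n$,
\begin{equation*}
\Exp[y_i^2]\le\tau_i,\qquad \Exp[y_iZ_i]\ge\tau_i-\frac\ell d,\qquad
\Exp\Big[\Big(\frac1n\sum_j\beta_jy_j\Big)^2\Big]\le C\ell^{-14}.
\end{equation*}
\end{lemma}

\begin{proof}
By Lemma~\ref{lem:indep} and the symmetry between the colours,
\begin{equation}
\label{eq:var}
\Exp\big[\langle\beta,\zeta\rangle^2\big]=\Exp\big[\operatorname{Var}(\langle\beta,X\rangle\mid\cF)\big]\le\Exp\big[\langle\beta,X\rangle^2\big].
\end{equation}
The equality shows that $\Exp[\zeta_i^2]=\tau_i$. Truncation and conditional centring decrease second moments, which gives the first claim.

Given $\cF$, $\zeta_i$ is a sum of $k$ independent centred terms, each ranging over an interval of length $2\ell/\sqrt k$. Hoeffding's inequality gives $\Pro(|\zeta_i|>t)\le2\eee^{-t^2/(2\ell^2)}$. Hence
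\begin{equation}
\label{eq:close}
\Exp\big[(\zeta_i-y_i)^2\big]\le\Exp\big[(\zeta_i-[\zeta_i]_{\ell^2})^2\big]\le4\ell^2\eee^{-\ell^2/2}\le d^{-2}.
\end{equation}
The third claim follows from \eqref{eq:var}, \eqref{eq:close} and \eqref{eq:c1}.

Since $\Exp[y_i\mid\cF]=0$, we have
\begin{equation*}
\Exp[y_iZ_i]=\Exp[y_i\zeta_i]+\frac1{\sqrt k}\sum_{r\in[k]}\Exp\big[\operatorname{Cov}(y_i,W_i^r-X_i^r\mid\cF)\big].
\end{equation*}
Given $\cF$, both $y_i$ and $W_i^r-X_i^r$ are non-decreasing functions of the independent real variables $W_i^1,\dots,W_i^k$. By Harris' inequality the covariances are non-negative. Finally, $\Exp[y_i\zeta_i]\ge\tau_i-\ell/d$ by \eqref{eq:close} and Cauchy-Schwarz. This gives the second claim.
\end{proof}

\medskip
\paragraph{\bf Expansion.}

Our test vector is $v+w$ with $w_i=\sqrt{\kappa_i/\lambda_*}\,y_i$. Since $|y_i|\le2\ell^2$, we have deterministically
\begin{equation}
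\label{eq:w}
\|w\|_\infty\le\frac{C\ell^2}{\sqrt{nd}},\qquad\|w\|\le\frac{C\ell^2}{\sqrt d}.
\end{equation}
Put $b=\langle v,Hv\rangle$, so that $\langle v,Av\rangle=\lambda_*+b$ and $(A-\lambda_*-b)v=Hv-bv$. The Rayleigh principle gives
\begin{equation}
\label{eq:rayleigh}
\Gamma\,\|v+w\|^2\ge\big\langle v+w,(A-\lambda_*-b)(v+w)\big\rangle=2\langle w,Hv\rangle-\lambda_*\|w\|^2+\mathcal R,
\end{equation}
where
\begin{equation*}
\mathcal R=\langle w,Pw\rangle-2b\,\langle v,w\rangle+\langle w,Hw\rangle-b\,\|w\|^2.
\end{equation*}

\medskip
\paragraph{\bf Error terms.}

By the third claim of Lemma~\ref{lem:free}, every deterministic $g\in\R^n$ satisfies
\begin{equation*}
\Exp\big[\langle g,w\rangle^2\big]\le C\,\|g\|_\infty^2\,\frac nd\,\ell^{-14}.
\end{equation*}
Taking for $g$ the rows of $P$, we get $\Exp[|(Pw)_i|]\le C\sqrt{d/n}\,\ell^{-7}$. With \eqref{eq:w} this gives $\Exp[|\langle w,Pw\rangle|]\le C\ell^{-5}$.

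Next, $|b|\le C\|H\|_\square/n$, so $\Exp[b^2]\le Cd\ell$ by \eqref{eq:cutmic}. Taking $g=v$ and using Cauchy-Schwarz, we get $\Exp[|b\,\langle v,w\rangle|]\le C\ell^{-6}$.

Finally, \eqref{eq:w} and \eqref{eq:cutmic} give
\begin{equation*}
\Exp\big[|\langle w,Hw\rangle|+|b|\,\|w\|^2\big]\le\frac{C\ell^4}{nd}\,\Exp\big[\|H\|_\square\big]\le\frac{C\ell^5}{\sqrt d}.
\end{equation*}
Altogether, $\Exp[|\mathcal R|]\le C\ell^{-5}$.

\medskip
\paragraph{\bf Main term.}

By the first two claims of Lemma~\ref{lem:free},
\begin{equation*}
\Exp\big[2\langle w,Hv\rangle-\lambda_*\|w\|^2\big]=\sum_i\kappa_i\,\Exp\big[2y_iZ_i-y_i^2\big]\ge\sum_i\kappa_i\tau_i-\frac{C\ell}d.
\end{equation*}
Put $t_i=\min\{1,\Exp[\theta_i^2]\}$. Since $\tau_i\ge0$, we have $\tau_i\ge1-t_i-|\Exp[X_i^2]-1|$. By Theorem~\ref{thm:frozen}, $\sum_it_i\le2S_n/\ell+Cn(\log\ell)/\ell$. The function $K_n$ is non-decreasing and Lipschitz with constant $\max_i\kappa_i\le C/n$. Using \eqref{eq:c2}, we therefore obtain
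\begin{equation*}
\sum_i\kappa_i\tau_i\ge\sum_i\kappa_i-K_n\Big(\frac{2S_n}\ell\Big)-C\,\frac{\log\ell}\ell.
\end{equation*}
Now take expectations in \eqref{eq:rayleigh}. Since $\Gamma\ge0$, $\|v+w\|^2\le1+C\ell^2/\sqrt d$ and $\sum_i\kappa_i\le C$, this yields \eqref{eq:goal}. Theorem~\ref{thm:main} is proved.\qed

\medskip
\paragraph{\bf Homogeneous constraints.}

Suppose that $p_e=p$ for all $e$. Then $\lambda_*=d$, $v_i=n^{-1/2}$ and $\kappa_i=(1-p)/n$, so that $K_n(m)=(1-p)\min\{1,m/n\}$. Moreover, $\langle v,Av\rangle=\frac2n\sum_ea_e$.

If $p\ne\frac12$, then $\langle\vartheta,T\rangle=\log(\frac p{1-p})\sum_ea_e$. Hence on $\Omega$ the number of edges equals its canonical mean. If $p=\frac12$, then $T^*=\frac12\sum_e\vec c_e$. Hence $\Omega$ is closed under taking complements, and $\Exp[a_e]=\frac12$ for all $e$. In both cases $L_n=0$, which proves Corollary~\ref{cor:hom}.\qed

\begin{remark}
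{\rm Condition (D2) is used only to evaluate $\Exp^*[\Gamma]$. Some such condition is needed there, because for $d\ll\sqrt{\log n/\log\log n}$ the largest eigenvalue of the Erd\H{o}s-R\'enyi random graph is governed by the maximal degree \cite{KS}. The proof of \eqref{eq:goal} also applies without change to any product law satisfying (D1), with $d\to\infty$, conditioned on $\{T=T^*\}$ with coefficients in an arbitrary abelian group.}\hfill$\spadesuit$
\end{remark}


\section{Sharpness and counterexamples}
\label{sec:examples}

Let $D_i$ be the degree of vertex $i$. We use the standard bound
\begin{equation}
\label{eq:bin}
\binom Nt q^t(1-q)^{N-t}\ge\frac{\eee^{-N\kl(t/N\,|\,q)}}{N+1}\ge\frac1{N+1}\exp\Big(-\frac{(t-Nq)^2}{Nq(1-q)}\Big).
\end{equation}

\subsection{Partial degree constraints}

We prove Theorem~\ref{thm:sharp}. Let $V_1$ be the set of the $m=\lfloor\alpha n\rfloor$ constrained vertices, and let $V_2=[n]\setminus V_1$. The Erd\H{o}s-R\'enyi law has maximal entropy given the expected number of edges, and it meets the degree constraints on average. It is therefore the canonical ensemble. By Lemma~\ref{lem:can}, $\Exp^*[\lambda_1]=d+1-p+o(1)$. In view of \eqref{eq:hom}, it suffices to show that
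\begin{equation}
\label{eq:two}
S_n\le\tfrac12m\log d+O(n),\qquad\Exp[\lambda_1]\le d+(1-\alpha)(1-p)+o(1).
\end{equation}

We use the resampling step of the Curveball algorithm \cite{Str}. Fix $i\ne i'$. Condition on $a_{ii'}$, on all $a_e$ with $e$ disjoint from $\{i,i'\}$, and on the sums $a_{ij}+a_{i'j}$, $j\ne i,i'$. This determines $D_i+D_{i'}$ and all other degrees. Under $\Pro^*$, the difference $D_i-D_{i'}$ is then a sum of
\begin{equation*}
N_{ii'}=\sum_{j\ne i,i'}(a_{ij}-a_{i'j})^2\le D_i+D_{i'}
\end{equation*}
independent uniform signs. If $i,i'\in V_2$, then the same is true under $\Pro$.

\medskip\noindent
{\bf 1. Relative entropy.}
Let $\Omega_0$ be the event that there are $nd/2$ edges and that $\sum_{i\in V_1}D_i=md$. The numbers of edges inside $V_1$, inside $V_2$ and between them are independent binomials under $\Pro^*$. We can force $\Omega_0$ by giving each of them a value within $1$ of its mean, the third having the parity of $md$. Hence $\Pro^*(\Omega_0)\ge cn^{-6}$ by \eqref{eq:bin}.

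By \eqref{eq:cutcan}, $\sum_i|D_i-d|\le\|H\|_\square\le Cn\sqrt d$ outside an event of $\Pro^*$-probability at most $\eee^{-n}$. This leaves at most $d^{m/2}\eee^{O(n)}$ values for $(D_i)_{i\in V_1}$. So there is a vector $x$ with sum $md$ such that
\begin{equation*}
\Pro^*\big(\Omega_0\cap\{(D_i)_{i\in V_1}=x\}\big)\ge d^{-m/2}\eee^{-O(n)}.
\end{equation*}
If $x_i>d>x_{i'}$, then replacing $(x_i,x_{i'})$ by $(x_i-1,x_{i'}+1)$ does not decrease this probability, because a sum of independent uniform signs is symmetric and unimodal. Finitely many such steps lead to the constant vector $d$. This proves the first bound in \eqref{eq:two}.

If $\alpha=1$, then $\lambda_1=d$ on $\Omega$ and we are done. From now on $\alpha<1$.

\medskip\noindent
{\bf 2. Degrees.}
On $\Omega$ the average degree in $V_2$ is $d$. Let $n_2=|V_2|$ and $b_j=\sum_{i\in V_2}a_{ij}$, so that $\sum_jb_j=n_2d$. Resampling and Cauchy-Schwarz give
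\begin{equation}
\label{eq:degvar}
\begin{aligned}
n\,\Exp\big[\|Hv\|^2\big]&=\frac1{2n_2}\sum_{i,i'\in V_2}\Exp\big[(D_i-D_{i'})^2\big]
=\frac1{2n_2}\sum_{\substack{i,i'\in V_2\\ i\ne i'}}\Exp[N_{ii'}]\\
&\le\frac1{n_2}\sum_{j}\Exp\big[b_j(n_2-b_j)\big]\le n_2\,d\Big(1-\frac dn\Big).
\end{aligned}
\end{equation}
If $D_i>2d$, then $i\in V_2$, and there is an $i'\in V_2$ with $D_{i'}\le d$. For this pair, $D_i-D_{i'}\ge\max\{d,N_{ii'}/3\}$. By Hoeffding's inequality,
\begin{equation}
\label{eq:maxdeg}
\Pro\big(\max_iD_i>2d\big)\le n^2\eee^{-d/6}=o(1/n).
\end{equation}

\medskip\noindent
{\bf 3. Small sets.}
Fix a small $\varepsilon>0$ and put $\rho=(\varepsilon/16)^2$. We claim that, with $\Pro$-probability $1-o(1/n)$, every set $U$ of size $s\le\rho n$ spans at most $\varepsilon ds$ edges. For $d>n/32$ this follows from $s^2/2\le16\rho ds$.

For $d\le n/32$ we use a standard switching argument \cite{McK}. Condition on the degree sequence, after which the graph is uniform. By \eqref{eq:maxdeg} we may assume that all degrees are at most $2d$. Let $\mathcal N_t$ be the number of graphs with these degrees in which $U$ spans $t$ edges. In such a graph, choose an edge $ij$ inside $U$ with $i<j$, and an oriented edge $i'j'$ with $i',j'\notin U$ and $a_{ii'}=a_{jj'}=0$. There are at least $t(nd-4ds-8d^2)\ge tnd/2$ choices. Replacing $ij,i'j'$ by $ii',jj'$ gives a graph counted by $\mathcal N_{t-1}$, and each such graph arises in at most $(2ds)^2$ ways. Hence, for $t\ge\varepsilon ds/2$,
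\begin{equation*}
\mathcal N_t\le\frac{8ds^2}{tn}\,\mathcal N_{t-1}\le\sqrt{s/n}\;\mathcal N_{t-1}.
\end{equation*}
It follows that $U$ spans more than $\varepsilon ds$ edges with probability at most $(s/n)^{\varepsilon ds/5}$. There are at most $(\eee n/s)^s$ sets of size $s$. So the union bound is at most $\sum_{s\ge1}(\eee\rho^{\varepsilon d/5-1})^s$, which is $o(1/n)$ because $d\gg\log n$.

\medskip\noindent
{\bf 4. Spectral norm.}
Work on the event that all degrees are at most $2d$, that the claim of Step 3 holds, and that $\|H\|_\square\le Cn\sqrt{d\log d}$. By Steps 1--3 and \eqref{eq:cutmic}, this event has $\Pro$-probability $1-o(1/n)$.

Split a unit vector as $f=f'+f''$, where $f'$ is the restriction of $f$ to the set $U=\{i\colon f_i^2>1/(\rho n)\}$. Then $|U|\le\rho n$ and
\begin{equation*}
\|Hf''\|^2\le\|Hf''\|_\infty\|Hf''\|_1\le\frac{3d\,\|H\|_\square}{\rho n}=o(d^2).
\end{equation*}
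Every subgraph of the graph induced on $U$ has a vertex of degree at most $2\varepsilon d$. Removing such vertices one by one, we can write the adjacency matrix of the induced graph as $N+N^{t}$, where $N$ is a $0$-$1$ matrix with row sums at most $2\varepsilon d$ and column sums at most $2d$ (compare \cite{Hay}). Thus $\|N\|\le2\sqrt\varepsilon\,d$, and
\begin{equation*}
|\langle f,Hf\rangle|\le|\langle f',Hf'\rangle|+2\|Hf''\|\le4\sqrt\varepsilon\,d+p\rho n+o(d)\le5\sqrt\varepsilon\,d.
\end{equation*}
So $\|H\|\le5\sqrt\varepsilon\,d$. Since $Q=\Pi/(d+p)$, \eqref{eq:schur} gives
\begin{equation*}
\lambda_1-d=\Gamma\le\big(1+O(\sqrt\varepsilon)\big)\frac{\|Hv\|^2}{d}.
\end{equation*}
Off this event we use $\lambda_1\le n$. Taking expectations, inserting \eqref{eq:degvar} and letting $\varepsilon\downarrow0$, we obtain the second bound in \eqref{eq:two}.\qed

\subsection{Two counterexamples}

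$\mbox{}$

\medskip
\paragraph{\bf A gap of the opposite sign.}

We prove Theorem~\ref{thm:sign}(b). Put $p=d/(n-1)$, $j=\lfloor(n/d)^{2/3}\rfloor$ and $m=jd$. Consider the constraints
\begin{equation*}
\sum_ea_e=\frac{nd}2,\qquad D_1+(j-1)(n-1)\,a_{23}=m.
\end{equation*}
The Erd\H{o}s-R\'enyi law has maximal entropy under the first constraint and meets the second on average, so it is the canonical ensemble. Because $m=o(n)$ and $j\to\infty$, the second constraint holds if and only if $a_{23}=0$ and $D_1=m$.

Since $m/n\sim p^{1/3}$ and $p\to0$, we have
\begin{equation*}
\Pro^*(a_{23}=0,\,D_1=m)\ge p^m(1-p)^n=\eee^{-o(n)}.
\end{equation*}
The number of edges among the remaining pairs must take one prescribed value, within $m$ of its mean. By \eqref{eq:bin} this also has probability $\eee^{-o(n)}$. Hence $S_n=o(n)$.

On the other hand, every graph in $\Omega$ satisfies
\begin{equation*}
\lambda_1^2\ge\|Av\|^2=d^2+\frac1n\sum_i(D_i-d)^2\ge d^2+\omega d,\qquad\omega=\frac{(j-1)^2d}n\to\infty.
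\end{equation*}
So $\Exp[\lambda_1]-d\to\infty$, whereas $\Exp^*[\lambda_1]=d+1+o(1)$ by Lemma~\ref{lem:can}.\qed

\medskip
\paragraph{\bf A gap caused by drift.}

We prove Theorem~\ref{thm:sign}(c). Split $[n]$ into two halves. Let $N_{\rm in}$ and $N_{\rm out}$ be the numbers of edges inside and between the halves. Fix a pair $f$ inside one half, put $m=n\lfloor\sqrt{\log n}\rfloor$, and impose
\begin{equation*}
N_{\rm in}=\frac n6\Big(\frac n2-1\Big),\qquad N_{\rm out}-3m\,a_f=\frac{n^2}8-m.
\end{equation*}
The product law with $p_e=\frac13$ inside the halves and $p_e=\frac12$ between them has maximal entropy under the first constraint and meets the second on average. So it is the canonical ensemble, and $v$ is constant.

On $\Omega$, the pair $(a_f,N_{\rm out}-n^2/8)$ equals $(0,-m)$ or $(1,2m)$. By \eqref{eq:bin}, $S_n=O(\log n)$. Under $\Pro^*$, $N_{\rm out}$ is binomial with standard deviation $n/4$ and is independent of $(a_f,N_{\rm in})$. Given the first constraint, $a_f=1$ has probability $\frac13$. Since $m/n\to\infty$ and $m=o(n^{4/3})$, the de Moivre-Laplace local limit theorem shows that $\Pro(a_f=1)\to0$. Therefore
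\begin{equation*}
L_n=\frac2n\big(\Exp^*[N_{\rm out}]-\Exp[N_{\rm out}]\big)\sim2\sqrt{\log n}.
\end{equation*}
By Theorem~\ref{thm:sign}(a), $\Delta_n=L_n+o(1)\to\infty$.\qed


\end{document}
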